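# Nested circular quantile regions of nearly minimum width

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive regions for a circular response should be short, and they should grow with their coverage. Choosing the origin to minimise the width secures the first property and can destroy the second. We determine the cost of having both. Every circular distribution admits nested unions of at most $K\ge k$ arcs which are, at all levels, within $O(\{k/(k+1)\}^{K/2})$ of the best union of $k$ arcs, in coverage and in width. The base of this exponential is optimal for every $k$. If single arcs are required, the worst-case loss against the shortest arc is a factor of exactly two in width for levels above one half, and is unbounded once lower levels are included.

The construction applies to local constant and local linear estimates. Suppose that the conditional probabilities have bounded second derivatives in a scalar predictor with positive continuous density, and that $k=o(n)$. The coverage loss is then of order $(k/n)^{2/5}$ at all levels at once, which is the minimax rate for a single width without nesting. No smoothness in the angle is assumed. A number of arcs of order $k\log(n/k)$ is necessary and sufficient for this rate.

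*Key words:* Circular Quantile, Excess Mass, Minimum Volume Set, Nested Regions, Predictive Interval

*2020 MSC:* 62G08, 62G15, 62H11

## 1. Introduction

Quantile regression describes a conditional distribution through predictive regions at several levels. For these to be read as the contours of one distribution they must be nested, and to be informative they must be short. For a circular response both properties depend on where the circle is cut.

Di Marzio, Panzera and Taylor (2016) introduced kernel estimators of conditional circular quantiles, and their definition remains in use, see Pathak et al. (2026). They recommend selecting the origin, for each level and each value of the predictor, so that the estimated arc has minimum width. They also ask for nested intervals, and point out that a non-monotone local linear estimate can fail to give them. There is a more basic obstacle, which persists when the distribution is known. The shortest arcs at two levels may follow different modes, and then neither contains the other.

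The literature mostly treats the two requirements separately. The directional quantiles of Ley et al. (2014) and Hallin et al. (2024) are nested, but are not designed to be short. Highest density regions are nested and shortest. However, they may have arbitrarily many components, and their estimation rests on regularity of the density, see Lei and Wasserman (2014), Clémençon and Thomas (2018) and Ohn (2026).

Without regularity one competes with the best set in a class, such as the unions of $k$ arcs. This leads to the generalized quantiles of Einmahl and Mason (1992) and Polonik (1997). Distribution-free guarantees of this kind are given by Scott and Nowak (2006) and, for conformal unions of intervals, by Gao et al. (2025), at a level fixed in advance. Lee and Scott (2010) impose nesting as a constraint on a learning algorithm. The closest simultaneous result is in classification, where Gibbs and Tibshirani (2025) build one predictor which competes with a Vapnik–Chervonenkis class at all thresholds, at the parametric rate up to logarithms. To our knowledge, none of this work determines how complicated nested regions must be.

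In this paper we answer that question on the circle. For $K\ge k$, the worst-case loss of nested unions of $K$ arcs against unrestricted unions of $k$ arcs is

$$
\left(\frac{k}{k+1}\right)^{K/2},
$$

up to a factor polynomial in $K/k$. Nesting therefore has a positive cost for every finite $K$, but the cost vanishes exponentially fast. The construction also works for signed measures. It turns a possibly non-monotone local linear estimate into nested regions which, under second order smoothness in the predictor, attain the single-width minimax rate with no logarithmic loss.

Section 2 gives the definitions and deals with families of one or two arcs. Section 3 contains the main result and the construction. In Section 4 we estimate conditional regions, for a linear or circular predictor. Section 5 is a short discussion, and all proofs are in the Appendix.

## 2. Minimum width regions and nested families

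Let $\mathbb T$ be the circle, with length $|\cdot|$ normalised so that $|\mathbb T|=1$. An *arc* is any connected subset of $\mathbb T$, possibly empty, a point or the whole circle. Let $\mathcal A_k$ be the class of unions of at most $k$ arcs. For a probability distribution $P$ on $\mathbb T$, put

$$
Q_k(t)=\max\{P(C):C\in\mathcal A_k,\ |C|\le t\},\qquad w_k(\alpha)=\min\{t:Q_k(t)\ge\alpha\}.
$$

Both extrema are attained by closed sets, by compactness. We set $w_k(\alpha)=1$ for $\alpha>1$. Thus $w_1(\alpha)$ is the width produced by the minimum width choice of origin, while $k>1$ allows for several modes.

A *$K$-arc family* is an increasing family $(J_t)_{t\ge0}$ of closed sets in $\mathcal A_K$, with $|J_t|\le t$, and $J_t=\mathbb T$ for $t\ge1$. None of these definitions involves an origin.

For the comparison of the simplest families with the shortest arc, we get

**Theorem 1.** *Let $P$ be any distribution on $\mathbb T$.*

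a) *There is a one-arc family with $P(J_{2t})\ge Q_1(t)$ whenever $Q_1(t)>1/2$.*

b) *There is a two-arc family with $P(J_t)\ge Q_1(t)$ whenever $Q_1(t)>2/3$ and $t<1/2$.*

*As a statement about all $P$, part a) is sharp. The factor $2$ cannot be reduced, even if $1/2$ is replaced by any $\alpha_0<1$. No finite factor suffices if $1/2$ is replaced by $\alpha_0<1/2$.*

*Proof.* See Appendix. □

So a single nested arc may have to be twice as wide as the shortest one, even at high levels. In the range covered by part b), one extra arc removes the loss entirely. This suggests measuring the cost of nesting by the number of arcs.

## 3. The cost of nesting

### 3.1. The optimal exponent

We call a family *$\varepsilon$-optimal against $\mathcal A_k$* if, for all $t\in[0,1]$,

$$
P(J_t)\ge Q_k(t)-\varepsilon \tag{1}
$$

and

$$
P(J_{t+\varepsilon})\ge Q_k(t). \tag{2}
$$

Condition (1) bounds the loss of coverage at a given width, and (2) bounds the loss of width at a given coverage. Let $\varepsilon(k,K)$ be the infimum of those $\varepsilon$ for which every $P$ has an $\varepsilon$-optimal $K$-arc family. Letting

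$$
\rho=\frac{k}{k+1},
$$

we obtain

**Theorem 2.** *There is a universal constant $c_0>0$ such that, for all integers $K\ge k\ge1$,*

$$
c_0\left(\frac kK\right)^3\rho^{K/2}\ \le\ \varepsilon(k,K)\ \le\ 4\rho^{K/2}.
$$

*If only (1) is required, the lower bound holds with $\rho^{K}$ in place of $\rho^{K/2}$. Both lower bounds hold already for distributions with a positive piecewise constant density.*

*Proof.* See Appendix. □

For fixed $k$ and $\varepsilon\to0$, the number of arcs needed for $\varepsilon$-optimality in the worst case is therefore

$$
\frac{2\log(1/\varepsilon)}{\log(1+1/k)}+O\{\log\log(1/\varepsilon)\}.
$$

Against the shortest arc, the leading term is $2\log_2(1/\varepsilon)$.

**Remark 1.** The upper bound also applies to a response in $[0,1]$. It suffices to join the endpoints, construct the family and cut the circle again, which adds at most one interval.

### 3.2. Construction of the regions

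Let $\mu$ be a signed measure carried by finitely many points. We take at least two points, and allow some to have mass zero. These points, and the open arcs between them, are called *cells*.

For a finite union of arcs $S\ne\mathbb T$, let $c(S)$ be its number of components, and put $c(\mathbb T)=0$. The components of the complement of $S$ are its *gaps*. A *chain* is a collection of sets totally ordered by inclusion, with a first and a last member, whose lengths take every value between those of these two members.

Consider the excess mass measures (Müller and Sawitzki, 1991)

$$
\nu_z(A)=a_z\mu(A)-b_z|A|,\qquad z=1,\dots,M,
$$

with $b_z\ge0$, and put $E_z=\max_{C\in\mathcal A_k}\nu_z(C)$. We assume that

i) each $\nu_{z+1}-\nu_z$ is a nonnegative measure of total mass at most $\eta$;

ii) $E_z\le\max\{0,\nu_z(\mathbb T)\}+V$ for all $z$, where $V>0$.

Fix $\sigma\ge0$ and let $\tau_j=V\rho^j/k$. Denote by $D_z^j$ the largest union of cells which maximises

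$$
\nu_z(A)-(\sigma+\tau_j)c(A). \tag{3}
$$

For fixed $j$ these sets increase with $z$, but they may have very many components. We therefore borrow only one component and one gap from each of them.

Start with $A_z^0=\mathbb T$ if $\nu_z(\mathbb T)\ge0$, and $A_z^0=\emptyset$ otherwise. At stage $j=1,\dots,m$, rank the cells so that every $D^j_z$ is an initial segment of the ranking. For each $z$,

- let $X_z$ be the component of $D_z^j$ containing the first ranked cell of $D_z^j\setminus A_z^{j-1}$;
- let $Y_z$ be the gap of $D_z^j$ containing the last ranked cell of $A_z^{j-1}\setminus D_z^j$.

Either set is empty if there is no such cell. Then define

$$
A_z^j=(A_z^{j-1}\cup X_z)\setminus Y_z. \tag{4}
$$

After interpolating between consecutive sets, we get

**Proposition 1.** *Under assumptions i) and ii), $A_1^m\subseteq\dots\subseteq A_M^m$. There is a chain in $\mathcal A_{2m+3}$ from $A_1^m$ to $A_M^m$, each member $S$ of which satisfies, for some $z$,*

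$$
\nu_z(S)-\sigma c(S)\ \ge\ E_z-V\rho^m-(k+3)\sigma-\eta. \tag{5}
$$

*For the first and last members one may take $z=1$ and $z=M$, respectively.*

*Proof.* See Appendix. □

**Remark 2.** The ratio $\rho$ comes from the identity $k\tau_{j-1}-\tau_j=k\tau_j$. At each stage the region either coincides with the maximiser of (3), or gains at least $\tau_j$. In both cases the bound on its deficit falls from $k\tau_{j-1}$ to $k\tau_j$. Each stage costs two arcs, which explains the exponent $K/2$.

**Remark 3.** Three ingredients are classical, and are reproved below in the form needed. Monotonicity of $D_z^j$ in $z$ is the lattice argument of Topkis (1978), familiar in total variation denoising (Chambolle, 2005). The persistence of boundaries as the penalty decreases is known for the one-dimensional fused lasso (Friedman et al., 2007). The interpolation uses the cycle lemma of Dvoretzky and Motzkin (1947). Geometric scales are also common in incremental approximation, see Lin et al. (2010). The new step is the selection rule (4), which preserves nesting while bounding the number of arcs at every level.

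## 4. Conditional quantile regions

### 4.1. A finite sample bound

Let $(U_1,\Theta_1),\dots,(U_n,\Theta_n)$ be independent copies of $(U,\Theta)$, where $\Theta$ is a random angle. Write $P_x$ for the law of $\Theta$ given $U=x$. Fix $u$, and let $Q_k(t\mid u)$ and $w_k(\alpha\mid u)$ refer to $P_u$.

Take weights $W_1,\dots,W_n$ which sum to one and depend only on the predictors and on $u$, such as local constant or local linear weights. They may be negative. Put

$$
\hat P=\sum_iW_i\delta_{\Theta_i},\qquad N=\Big(\sum_iW_i^2\Big)^{-1},\qquad V=\sum_i|W_i|,
$$

and define the bias

$$
B=\sup_{A\text{ Borel}}\Big|\sum_iW_iP_{U_i}(A)-P_u(A)\Big|.
$$

Applying Section 3.2 to $\hat P$, with $\sigma=(kN)^{-1/2}$, we get

**Theorem 3.** *Given $k\ge1$ and $K\ge3$, one can construct from the sample a $K$-arc family $(\hat J_t)$ and numbers $\Gamma_t$ with the following property. For every joint distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$ given the predictors,*

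$$
P_u(\hat J_t)\ge\Gamma_t-r,\qquad \Gamma_t\ge Q_k(t\mid u)-r-4V\rho^{K/2}
$$

*for all $t\in[0,1)$. Here*

$$
r=B+C_0\sqrt{\frac{k+\log(1/\delta)}{N}},
$$

*and $C_0$ is a universal constant.*

*Proof.* See Appendix. □

Notice that the stochastic term depends on $k$ and not on $K$. The extra arcs add nothing to it, because each has to pay the penalty $\sigma$.

**Remark 4.** Given an upper bound on $B$, to be used in $r$, the regions can be indexed by their level. Let $\hat R_\alpha$ be the intersection of the sets $\hat J_t$ with $\Gamma_t\ge\alpha+r$, or $\mathbb T$ if there are none. These regions are nested and belong to $\mathcal A_K$. On the event of Theorem 3, for all $\alpha\in(0,1)$,

$$
P_u(\hat R_\alpha)\ge\alpha,\qquad |\hat R_\alpha|\le w_k\big(\alpha+2r+4V\rho^{K/2}\mid u\big).
$$

In particular, the level may be chosen after the regions have been inspected.

### 4.2. Optimal rate

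Now let the predictor take values in $[0,1]$ or in $\mathbb T$. For $L>0$, let $\mathcal P(L)$ be the class of conditional laws such that, for every Borel set $A$, the function $x\mapsto P_x(A)$ has a second derivative bounded by $L$. The response need not have a density.

We use local linear weights with the Epanechnikov kernel and bandwidth $h$. For a circular predictor they are computed in the local angular coordinate at $u$.

**Theorem 4.** *Let $1\le k=k_n=o(n)$.*

a) *Suppose that the conditional law is in $\mathcal P(L)$, and that $U$ has a density which is continuous and positive at $u$. If $h=(k/n)^{1/5}$ and $K\ge3+2k\log(n/k)$, then, uniformly over $\mathcal P(L)$,*

$$
\sup_{0\le t\le1}\{Q_k(t\mid u)-P_u(\hat J_t)\}=O_P\{(k/n)^{2/5}\}.
$$

b) *Let $U$ be uniform. There is $c_L>0$ such that, for every data-dependent Borel set $\hat A$ with $|\hat A|\le1/2$, some law in $\mathcal P(L)$ gives*

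$$
Q_k(1/2\mid u)-P_u(\hat A)\ge c_L(k/n)^{2/5}
$$

*with probability at least $1/8$.*

c) *If an estimated $K_n$-arc family attains the rate in a) uniformly over $\mathcal P(L)$, then $\liminf K_n/\{k\log(n/k)\}>0$.*

*Proof.* See Appendix. □

Thus requiring nested regions at all levels leaves the minimax rate unchanged. Its cost is a factor of order $\log(n/k)$ in the number of arcs.

## 5. Discussion

The conflict between minimum width and nesting cannot be removed by a better choice of origin or of smoothing parameters, since the lower bounds in Theorems 1 and 2 hold for known distributions. It can be made exponentially small by allowing more arcs. A nested family also defines a conformity score (Gupta et al., 2022), so the regions can be recalibrated on a separate sample for marginal validity, without a bound on the bias.

Some questions remain. Theorem 2 identifies the exponential rate but leaves a factor $(K/k)^3$ undetermined. For condition (1) alone it determines the exponent only within a factor of two. The value of $k$ is chosen in advance. Finally, the proofs use the cyclic order, and we do not know whether a similar law holds for unions of caps on a sphere.

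## References

- Chambolle, A. Total variation minimization and a class of binary MRF models. *Lecture Notes in Computer Science*, 3757, 136–152 (2005).
- Clémençon, S. and Thomas, A. Mass volume curves and anomaly ranking. *Electronic Journal of Statistics*, 12, 2806–2872 (2018).
- Di Marzio, M., Panzera, A. and Taylor, C. C. Nonparametric circular quantile regression. *Journal of Statistical Planning and Inference*, 170, 1–14 (2016).
- Dvoretzky, A. and Motzkin, T. A problem of arrangements. *Duke Mathematical Journal*, 14, 305–313 (1947).
- Einmahl, J. H. J. and Mason, D. M. Generalized quantile processes. *Annals of Statistics*, 20, 1062–1078 (1992).
- Friedman, J., Hastie, T., Höfling, H. and Tibshirani, R. Pathwise coordinate optimization. *Annals of Applied Statistics*, 1, 302–332 (2007).
- Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658 (2025).
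- Gibbs, I. and Tibshirani, R. J. Sample-efficient omniprediction for proper losses. arXiv preprint (2025).
- Gupta, C., Kuchibhotla, A. K. and Ramdas, A. Nested conformal prediction and quantile out-of-bag ensemble methods. *Pattern Recognition*, 127, 108496 (2022).
- Hallin, M., Liu, H. and Verdebout, T. Nonparametric measure-transportation-based methods for directional data. *Journal of the Royal Statistical Society, Series B*, 86, 1172–1196 (2024).
- Lee, G. and Scott, C. Nested support vector machines. *IEEE Transactions on Signal Processing*, 58, 1648–1660 (2010).
- Lei, J. and Wasserman, L. Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society, Series B*, 76, 71–96 (2014).
- Ley, C., Sabbah, C. and Verdebout, T. A new concept of quantiles for directional data and the angular Mahalanobis depth. *Electronic Journal of Statistics*, 8, 795–816 (2014).
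- Lin, G., Nagarajan, C., Rajaraman, R. and Williamson, D. P. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39, 3633–3669 (2010).
- Müller, D. W. and Sawitzki, G. Excess mass estimates and tests for multimodality. *Journal of the American Statistical Association*, 86, 738–746 (1991).
- Ohn, I. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909 (2026).
- Pathak, R., Roy, A. and Chakraborty, T. ANGLE: Angular neural generative learning via engression. arXiv:2607.12833 (2026).
- Polonik, W. Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, 69, 1–24 (1997).
- Scott, C. and Nowak, R. Learning minimum volume sets. *Journal of Machine Learning Research*, 7, 665–704 (2006).
- Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 26, 305–321 (1978).
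- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer (2009).
- van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer (1996).

## Appendix

A chain in $\mathcal A_K$ whose lengths fill $[0,\ell]$ *generates* a $K$-arc family as follows. Let $S_t$ be a member of length $t$ if $t<\ell$, and the last member otherwise. For $t<1$, let $J_t$ be the closure of $S_t$. Taking closures preserves length and inclusion, does not increase the number of arcs, and does not decrease probability.

**Lemma 1.** *Let $\nu=a\mu-b|\cdot|$, and let $G$ be an oriented arc made of cells, cut between two cells if $G=\mathbb T$. There is a chain from $\emptyset$ to $G$ whose members $F$ satisfy $\nu(F)\ge\min\{0,\nu(G)\}$. Each member is the union of an initial segment of $G$ and one further arc.*

*Proof.* Let $G_0$ minimise $\nu$ among the initial segments of $G$, including $\emptyset$ and $G$. It can be taken to be a union of cells, since $\nu$ has constant density on each open cell. Sweep first through $G\setminus G_0$ and then through $G_0$, in the given direction, adding open cells continuously.

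In the first phase $F=G_1\setminus G_0$ for an initial segment $G_1\supseteq G_0$, so $\nu(F)\ge0$. In the second phase $F=G_1\cup(G\setminus G_0)$ with $G_1\subseteq G_0$, so $\nu(F)=\nu(G)+\nu(G_1)-\nu(G_0)\ge\nu(G)$. □

**Lemma 2.** *Let probability measures $\mu_i$ converge to $P$ uniformly over arcs, and let $(J^i_t)$ be $K$-arc families. There are a subsequence and a $K$-arc family $(J_t)$ such that $P(J_t)\ge\limsup_i\mu_i(J_t^i)$ along the subsequence, for all $t$.*

*Proof.* Describe each arc by its midpoint and length. By a diagonal argument, we may assume that for every rational $s$ the number of arcs of $J_s^i$ is eventually constant and these arcs converge. The limits $J_s'$ are closed, increasing, in $\mathcal A_K$, and of length at most $s$. Every neighbourhood of $J'_s$ eventually contains $J_s^i$, so $P(J_s')\ge\limsup_iP(J_s^i)$.

Let $J_t$ be the intersection of the $J'_s$ over rational $s>t$. A decreasing intersection of closed members of $\mathcal A_K$ is in $\mathcal A_K$, so this is a $K$-arc family. Moreover $P(J_t)=\inf_{s>t}P(J_s')\ge\limsup_iP(J_t^i)$. Finally, $\mu_i-P\to0$ uniformly on $\mathcal A_K$. □

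By the Glivenko–Cantelli theorem, every $P$ is such a limit of finitely supported probability measures.

*Proof of Theorem 1.* a) Let $\mathcal I$ be the class of closed arcs with length below $1/2$ and probability above $1/2$. We seek $x$ such that

$$
P([x-|I|,x+|I|])\ge P(I)\quad\text{for all }I\in\mathcal I. \tag{6}
$$

The arcs centred at $x$ then form the required family. For each $I$, the set of $x$ satisfying (6) is closed. By compactness it suffices to treat finitely many arcs.

Examine them in order of increasing length, and accept an arc if it meets the intersection of those already accepted. Let $x$ belong to all accepted arcs, so that (6) holds for them. They avoid the antipode of $x$, and can be regarded as intervals of a line. Hence, when an arc $I$ is rejected, the current intersection equals $I_1\cap I_2$ for two accepted arcs, possibly equal, which are no longer than $I$. Since $P(I_1)+P(I_2)>1$,

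$$
P(I)\le1-P(I_1\cap I_2)<P(I_1\cup I_2).
$$

As $I_1\cup I_2\subseteq[x-|I|,x+|I|]$, this gives (6).

b) Consider the closed arcs with length below $1/2$ and probability above $2/3$. If there are none, there is nothing to prove. Otherwise fix one, $I_0$. The others meet $I_0$ in closed intervals, and these intersect pairwise because any three of the arcs share positive probability. So all the arcs have a common point $x$. They therefore belong to the class $\mathcal C$ of closed arcs which contain $x$ and avoid its antipode. By Lemma 2 it suffices to find, for a finitely supported probability $\mu$, a two-arc family with $\mu(J_{|C|})\ge\mu(C)$ for all $C\in\mathcal C$.

Make $x$ and its antipode cells. For $b>0$, maximise $\nu=\mu-b|\cdot|$ over $\mathcal C$. The two endpoints are optimised separately. As $b$ decreases from $\infty$ to $0$, the outermost optimal endpoints move away from $x$ in finitely many jumps. The first arc is $\{x\}$, and the last carries all the mass off the antipode.

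At a jump both positions of the endpoint are optimal. Moving one endpoint at a time, we thus add an adjacent arc $G$ with $\nu(G)=0$. Fill $G$ by Lemma 1, oriented away from $x$. Every set $S$ so obtained has at most two components, and $\nu(S)\ge\nu(C)$ for all $C\in\mathcal C$. If $|S|=|C|$, this says $\mu(S)\ge\mu(C)$. Longer arcs $C$ are dominated by the last member.

For sharpness, suppose that a one-arc family satisfies $P(J_{\gamma t})\ge Q_1(t)$ whenever $Q_1(t)>\alpha_0$.

Take $p\in(\max\{\alpha_0,1/2\},1)$, $q=(1-p)/3$ and $s=1/4$. Put mass $p$ at $0$, mass $2q$ at $-s$, and mass $q$ uniformly on $[0,s]$. Every $J_{\gamma t}$ contains $0$. Since $Q_1(s)\ge p+2q$, we have $t_*=\inf\{t:-s\in J_{\gamma t}\}\le s$. For $t<t_*$, the inequality $Q_1(t)\ge p+qt/s$ forces $[0,t]\subseteq J_{\gamma t}$. For $t>t_*$ the arc $J_{\gamma t}$ therefore contains $-s$ and $[0,t_*]$, so $\gamma t\ge s+t_*$. Letting $t\downarrow t_*$ gives $t_*>0$ and $\gamma\ge2$.

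If $\alpha_0<1/2$, put mass $p\in(\alpha_0,1/2)$ at $0$, and spread the rest uniformly on an arc of length $\delta$ centred at $1/2$. Then $J_0=\{0\}$, while $P(J_{\gamma\delta})\ge1-p>p$. Hence $\gamma\delta\ge1/2-\delta$, which fails for small $\delta$. □

*Proof of Proposition 1.* In Steps 1 to 4 the sets constructed are unions of cells. A *boundary* of such a set $A$ is a pair of adjacent cells exactly one of which lies in $A$. There are $2c(A)$ boundaries. Checking each adjacent pair gives

$$
c(A\cup A')+c(A\cap A')\le c(A)+c(A').
$$

*Step 1: the maximisers increase with $z$.* Fix $j$ and write $\Psi_z$ for the criterion (3). Let $D$ and $D'$ maximise $\Psi_z$ and $\Psi_{z'}$, where $z\le z'$. By the last inequality and assumption i),

$$
\Psi_{z'}(D\cup D')-\Psi_{z'}(D')\ge\Psi_{z'}(D)-\Psi_{z'}(D\cap D')\ge\Psi_z(D)-\Psi_z(D\cap D')\ge0.
$$

So $D\cup D'$ maximises $\Psi_{z'}$. Taking $z=z'$ shows that a largest maximiser exists, and then $D_z^j\subseteq D_{z'}^j$ follows.

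*Step 2: boundaries persist.* Say that $A$ *follows* $D$ if the two sets agree on both cells of every boundary of $A$. This relation is transitive, and $\emptyset$ and $\mathbb T$ follow every set. If $A$ follows $D$, each component and each gap of $D$ lies wholly inside or wholly outside $A$.

We claim that $D=D_z^j$ follows $D'=D_z^{j+1}$. We may assume $D\ne\emptyset,\mathbb T$. Deleting a component $I$ of $D$, or filling a gap $G$, lowers $c$ by one. As $D$ is the largest maximiser,

$$
\nu_z(I)\ge\sigma+\tau_j,\qquad \nu_z(G)<-(\sigma+\tau_j). \tag{7}
$$

Deleting or filling a nonempty proper end segment leaves $c$ unchanged. Such segments of $I$ therefore have $\nu_z\ge0$, and such segments of $G$ have $\nu_z<0$.

Suppose that an end cell of $I$ is not in $D'$. Let $F$ be the longest segment of $I$ which starts there and is disjoint from $D'$, and add $F$ to $D'$. If $F=I$, then $c$ rises by at most one, and $\nu_z$ rises by at least $\sigma+\tau_j\ge\sigma+\tau_{j+1}$. If $F\ne I$, then $F$ is adjacent to $D'$, so $c$ does not rise and $\nu_z$ does not fall. Either case contradicts the choice of $D'$ as the largest maximiser.

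Likewise, suppose that an end cell of $G$ is in $D'$. Removing the longest segment of $G$ which starts there and lies in $D'$ strictly increases the criterion, which is impossible. This proves the claim.

*Step 3: the selection preserves nesting.* We show by induction on $j$ that $A_z^j$ increases with $z$, follows $D_z^j$, and has $c(A_z^j)\le2j$. This is clear for $j=0$. Write $A_z=A_z^{j-1}$ and $D_z=D_z^j$. By the induction hypothesis and Step 2, $A_z$ follows $D_z$. Hence $X_z\cap A_z=\emptyset$ and $Y_z\subseteq A_z$.

Let $z<z'$ and $X_z\ne\emptyset$, and let $e$ be the cell defining $X_z$. Since $D_z$ is an initial segment of the ranking, $e$ is the first ranked cell outside $A_z$. Let $I'\supseteq X_z$ be the component of $D_{z'}$ containing $e$. If $e$ lies in $A_{z'}$, then $I'\subseteq A_{z'}$, because $A_{z'}$ follows $D_{z'}$. Otherwise $e$ is also the first ranked cell outside $A_{z'}$, and $X_{z'}=I'$. In both cases $X_z\subseteq A_{z'}\cup X_{z'}$.

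So $A_z\cup X_z$ increases with $z$. The same argument for complements, with the ranking and the order of $z$ reversed, shows that $A_z\setminus Y_z$ increases. Therefore so does

$$
A_z^j=(A_z\setminus Y_z)\cup\{(A_z\cup X_z)\cap D_z\}.
$$

A cell just outside $X_z$ is not in $D_z$. It is not in $A_z$ either, since otherwise $A_z$ and $D_z$ would disagree at a boundary of $A_z$. Similarly, a cell just outside $Y_z$ lies in both sets. Thus $A_z^j$ agrees with $D_z$ at all boundaries of $A_z$, $X_z$ and $Y_z$. These include all boundaries of $A_z^j$. So $A_z^j$ follows $D_z$, and $c(A_z^j)\le c(A_z)+2$.

*Step 4: the deficit contracts.* Put $\Phi_z=\nu_z-\sigma c$. We claim that

$$
\Phi_z(A_z^j)\ge E_z-k\sigma-k\tau_j. \tag{8}
$$

For $j=0$ this follows from assumption ii). Next, $E_z$ is attained by a union of cells. Indeed, deleting the part of a set which lies in incompletely covered open cells neither lowers $\nu_z$ nor increases the number of arcs. Consequently the maximum of (3) is at least $E_z-k(\sigma+\tau_j)$, and (8) holds whenever $A_z^j=D_z^j$.

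This equality holds if $A_z^{j-1}=D_z^j$. It also holds if $D_z^j$ is $\emptyset$ or $\mathbb T$, for then $A_z^{j-1}$ is one of these two sets as well. In the remaining case at least one of $X_z,Y_z$ is nonempty. By (7), each nonempty one raises $\nu_z$ by at least $\sigma+\tau_j$, while raising $c$ by one. By induction,

$$
\Phi_z(A_z^j)\ge E_z-k\sigma-k\tau_{j-1}+\tau_j=E_z-k\sigma-k\tau_j.
$$

*Step 5: interpolation.* Let $A=A_z^m$ and $A'=A_{z+1}^m$. By (8) and assumption i), both $\Phi_z(A)$ and $\Phi_z(A')$ are at least

$$
v=E_z-k\sigma-V\rho^m-\eta.
$$

We add the components of $A'\setminus A$ one at a time. Each changes $c$ by $-1$, $0$ or $1$. They are not adjacent to each other, so their effects on $c$ and $\Phi_z$ do not depend on the order.

Form as many pairs as possible from one component of effect $1$ and one of effect $-1$. Call each pair, and each remaining component, a packet. The nonzero effects of packets on $c$ all have the same sign. After any number of complete packets, $c$ therefore lies between $c(A)$ and $c(A')$. Halfway through a pair it is at most $2m+1$.

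Add the packets in decreasing order of their effect on $\Phi_z$, and use the same rule within each pair. Partial sums of a decreasing sequence are never below the smaller of their initial and final values. Hence $\Phi_z\ge v$ after every component.

Finally, fill each component by Lemma 1. While this is done, $\nu_z$ is at least the smaller of its values before and after. The count $c$ exceeds its value before by at most two, and hence its value after by at most three. Every intermediate set is thus in $\mathcal A_{2m+3}$ and has $\Phi_z\ge v-3\sigma$, which is (5). □

*Proof of Theorem 2.* *Upper bound.* For $K\le4$ the bound is at least one, and every family is $1$-optimal. Otherwise let $m=\lfloor(K-3)/2\rfloor$, so that $\rho^m\le4\rho^{K/2}$. Fix $\eta\in(0,1)$ and put $\varepsilon=\rho^m+\eta$. By Lemma 2, applied with each comparison set $C\in\mathcal A_k$ held fixed, it suffices to prove (1) and (2) for a finitely supported probability $\mu$.

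Take $\sigma=0$. Let $(a_z,b_z)$ move from $(1,R)$ to $(1,1)$ and then to $(R,1)$, in steps of at most $\eta$. Assumption i) holds. So does ii), with $V=1$, because $\nu_z(C)\le1$ when $a_z=1$, and $\nu_z(C)-\nu_z(\mathbb T)\le1$ when $b_z=1$.

Comparing with $\emptyset$ and $\mathbb T$ in (5) gives $R|A_1^m|\le3$ and $R\{1-\mu(A_M^m)\}\le3$. There are finitely many cells, so for large $R$ the chain starts with length zero and ends with probability one. Each member $S$ satisfies, for some $a,b\ge1$ and all $C\in\mathcal A_k$,

$$
a\{\mu(S)-\mu(C)\}\ge b(|S|-|C|)-\varepsilon.
$$

If $|S|\ge|C|$, this gives $\mu(S)\ge\mu(C)-\varepsilon$. If $|S|\ge|C|+\varepsilon$, it gives $\mu(S)\ge\mu(C)$. The generated family is therefore $\varepsilon$-optimal, and $\eta$ was arbitrary.

*Lower bound.* We build a density whose spikes must be included at low levels, and whose holes must be excluded at high levels. The region of width $1/2$ inherits both obligations.

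Put $x=K/k$ and $q=1+1/x$. Let $T$ be the least integer such that

$$
q^T>(1+q/k)^{(K+3k)/2}. \tag{9}
$$

Set $\beta=1/(40T)$, and define $\varepsilon$ and $s_0,\dots,s_T$ by

$$
s_i=\frac{2\varepsilon}{k}q^i,\qquad k\sum_{i=1}^Ts_i=\beta.
$$

In particular $2\varepsilon\le\beta$. Let $\delta_i=\delta^{T+1-i}$ for $i\le T+1$, where $\delta>0$ will be small.

Split the circle into two halves $H$ and $Z$. For each generation $i=1,\dots,T$, place

- $k$ *spikes* in $Z$, each an arc of length $\delta_i$ and probability $s_i$;
- $k$ *holes* in $H$, each an arc of length $s_i$ and probability $\delta_i$.

The density is constant on each of them. Arrange them so that the rest of $Z$, the *floor*, and the rest of $H$, the *plateau*, each consist of $kT+1$ equal arcs. Give the floor density $1/2$, and the plateau the constant density $d$ which makes the total mass one.

Take $\delta$ so small that $k\sum_{i\le T}\delta_i\le\beta$, that $4k\delta\le\varepsilon$, and that the spikes have density at least one and the holes at most one. Then $3/2\le d\le3$, and each floor or plateau arc has length at least $1/(8kT)$.

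Suppose that $(J_t)$ is an $\varepsilon$-optimal $K$-arc family, and put $J=J_{1/2}$. Let $N_1$ be the number of spikes which meet $J$, and $N_2$ the number of holes which meet its complement.

We first count the spikes. Those of generation $i$ show that $Q_k(k\delta_i)\ge ks_i$, so $P(J_{k\delta_i})\ge ks_i-\varepsilon$. Outside the spikes of generations at most $i$, the density is at most $3/\delta_{i+1}$. That part of $J_{k\delta_i}$ thus has probability at most $3k\delta\le\varepsilon$. Since $J_{k\delta_i}\subseteq J$, the total probability $\Sigma_i$ of the spikes of generations at most $i$ which meet $J$ satisfies

$$
\Sigma_i+2\varepsilon\ge ks_i,\qquad i=0,\dots,T, \tag{10}
$$

where $\Sigma_0=0$.

List the probabilities of these $N_1$ spikes as $p_1\le p_2\le\cdots$, and put $y_j=2\varepsilon+p_1+\dots+p_j$. If $p_{j+1}=s_{i+1}$, then (10) gives $y_j\ge ks_i$, so $y_{j+1}\le(1+q/k)y_j$. Also $y_0=2\varepsilon$ and $y_{N_1}\ge ks_T=2\varepsilon q^T$. By (9),

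$$
N_1>(K+3k)/2.
$$

For the holes, the complement of those of generation $i$ shows that $Q_k(1-ks_i)\ge1-k\delta_i$. By (2), the complement of $J_{1-ks_i+\varepsilon}$ has length at least $ks_i-\varepsilon$ and probability at most $k\delta_i$. It is disjoint from $J$. Outside the holes of generations at most $i$, the density is at least $\delta_{i+1}/2$, so at most $2k\delta\le\varepsilon$ of its length lies there. Hence (10) also holds for the total length of the holes of generations at most $i$ which meet the complement of $J$. The same count gives $N_2>(K+3k)/2$.

Next we show that $J$ is close to $H$. Let $\nu=P-|\cdot|$. By (1) at $t=1/2$,

$$
\varepsilon\ge\nu(H)-\nu(J)\ge\tfrac12|\text{plateau}\setminus J|+\tfrac12|\text{floor}\cap J|-2\beta.
$$

The two lengths therefore sum to at most $5\beta$. Call a floor arc exceptional if it lies in $J$, and a plateau arc exceptional if it misses $J$. There are at most $5\beta\cdot8kT=k$ exceptional arcs.

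Between two consecutive counted spikes lies a floor arc. Unless it is exceptional, membership of $J$ changes at least twice between these spikes. The same holds for consecutive counted holes and plateau arcs. Membership changes at most $2K$ times around the circle, so

$$
K\ge(N_1-1)+(N_2-1)-k>K+2k-2\ge K.
$$

This contradiction shows that $\varepsilon(k,K)\ge\varepsilon$.

It remains to bound $\varepsilon$. Since $q\le2$ and $\log q\ge1/(2x)$, (9) gives $T\le9x^2$. Since $1+q/k\le(1+1/k)(1+1/K)$, the minimality of $T$ gives $q^T\le2e^{7/2}\rho^{-K/2}$. Finally $\beta=2\varepsilon\sum_{i=1}^Tq^i\le4\varepsilon xq^T$. Hence

$$
\varepsilon\ge\frac{1}{160\,x\,T\,q^T}\ge c_0x^{-3}\rho^{K/2}.
$$

If only (1) is assumed, replace the exponent in (9) by $K+3k$. The spike count gives $N_1>K+3k$, which contradicts $K\ge N_1-1-k$. Neither step used (2). Now $T\le17x^2$ and $q^T\le2e^7\rho^{-K}$, which gives the second bound after reducing $c_0$. □

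*Proof of Theorem 3.* Apply Proposition 1 with $\mu=\hat P$, $m=\lfloor(K-3)/2\rfloor$ and $\eta=\sigma=(kN)^{-1/2}$. Take $a_z=1$, and let $b_z$ decrease from $R$ to $0$ in steps of at most $\eta$. Assumptions i) and ii) hold with $V=\sum_i|W_i|$. For large $R$ the first member has length zero, as in the preceding proof.

Let $(\hat J_t)$ be the generated family, and put $\Gamma_t=\hat P(S_t)-\sigma c(S_t)$. Either $|S_t|=t$, or $S_t$ is the last member, for which $b_M=0$. In both cases (5) gives

$$
\Gamma_t\ge\hat P(C)-4V\rho^{K/2}-5\sqrt{k/N}\qquad\text{for all }C\in\mathcal A_k,\ |C|\le t. \tag{11}
$$

Now condition on the predictors. Write $\bar P=\sum_iW_iP_{U_i}$ and $\Delta_j=\sup_{A\in\mathcal A_j}|\hat P(A)-\bar P(A)|$. The class $\mathcal A_j$ has Vapnik–Chervonenkis dimension $2j+1$. Its $L^2$ covering numbers at radius $y\le1$, under any probability measure, have logarithm at most a universal constant times $j\log(2/y)$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

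After symmetrisation, the process is sub-Gaussian for $N^{-1/2}$ times the $L^2$ distance under the probability measure $N\sum_iW_i^2\delta_{\Theta_i}$. The entropy integral bound (ibid., Corollary 2.2.8) then gives $E\Delta_j\le C_1\sqrt{j/N}$, with $C_1$ universal.

Changing $\Theta_i$ changes $\Delta_j$ by at most $|W_i|$. By the bounded differences inequality, $\Delta_j>E\Delta_j+\sqrt{y/(2N)}$ has probability at most $e^{-y}$. Take $y=j+\log(1/\delta)$ and sum over $j\ge1$. With probability at least $1-\delta$,

$$
|\hat P(A)-P_u(A)|\le B+C_2\sqrt{c(A)/N}+\sqrt{\log(1/\delta)/N} \tag{12}
$$

for all finite unions of arcs $A$, where $C_2=C_1+1$. When $c(A)=0$ the left side vanishes, since the weights sum to one.

Inserting (12) for $C$ in (11) gives the lower bound on $\Gamma_t$. For the other inequality, apply (12) to $S_t$ and use

$$
C_2\sqrt{c/N}\le\sigma c+\frac{C_2^2}{4N\sigma}=\sigma c+\frac{C_2^2}{4}\sqrt{k/N}.
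$$

This yields $P_u(\hat J_t)\ge P_u(S_t)\ge\Gamma_t-r$, for a universal $C_0$. □

*Proof of Theorem 4.* a) We have $h\to0$ and $nh\to\infty$, so the normalised local moment matrix converges in probability to a positive definite matrix. The usual bounds on local linear weights (Tsybakov, 2009, Section 1.6) give $V=O_P(1)$ and $\max_i|W_i|=O_P\{(nh)^{-1}\}$. Hence $N^{-1}=O_P\{(nh)^{-1}\}$.

The weights reproduce linear functions and vanish beyond distance $h$ from $u$. Taylor's formula therefore gives $B\le VLh^2/2$, so $r=O_P\{(k/n)^{2/5}\}$ for fixed $\delta$. Since $\rho^k\le1/2$, we also have $\rho^{K/2}\le(k/n)^{\log2}\le(k/n)^{2/5}$. The result follows from Theorem 3.

b) We use Assouad's method. Divide $\mathbb T$ into $2k$ equal arcs $I_1,I_1',\dots,I_k,I_k'$. Let $\psi$ be a smooth function supported on $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. For $\xi\in\{-1,1\}^k$, consider the conditional density

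$$
f_\xi(\theta\mid x)=1+\gamma\,\psi\Big(\frac{x-u}{h}\Big)\sum_{j=1}^k\xi_j\{\mathbf 1_{I_j}(\theta)-\mathbf 1_{I_j'}(\theta)\},
$$

where now $h=(k/n)^{1/5}/4$ and $\gamma=c_1h^2$. For small $c_1=c_1(L)$, these laws are in $\mathcal P(L)$ and $\gamma\le1/2$.

Bound the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence. Two samples whose $\xi$ differ in one coordinate then have divergence at most $16n\gamma^2h/k$, which is at most $1/2$ for small $c_1$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We may enlarge $\hat A$ so that $|\hat A|=1/2$. Put $Z_j=|\hat A\cap I_j|-|\hat A\cap I_j'|$, so that $|Z_j|\le1/(2k)$. The loss equals

$$
Q_k(1/2\mid u)-P_u(\hat A)=\frac\gamma2-\gamma\sum_j\xi_jZ_j\in[0,\gamma].
$$

For uniformly distributed $\xi$, the total variation bound gives $E(\xi_jZ_j)\le1/(4k)$. The mean loss is thus at least $\gamma/4$. So, for some $\xi$, the loss is at least $\gamma/8$ with probability at least $1/8$.

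c) Put $K'=\max\{K_n,k\}$. Let $P_x$ be constant in $x$, and equal to the distribution which gives the second lower bound of Theorem 2 for $(k,K')$. This law is in $\mathcal P(L)$. Every $K_n$-arc family, whether estimated or not, has coverage loss at least

$$
c_0(k/K')^3\rho^{K'}\ge c_0e^{-4K'/k}
$$

at some width. If this is $O\{(k/n)^{2/5}\}$, then $K'/k\ge\frac1{10}\log(n/k)-O(1)$. The right side tends to infinity, so eventually $K'=K_n$, and the claim follows. □
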